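\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\floatname{algorithm}{Method}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{bound}{Bound}[section]
\newcommand{\ba}{\bar\alpha}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\W}{\mathcal W}

\title{Sharp Computational Guarantees for the Frank-Wolfe Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the guarantee of Freund and Grigas for the Frank-Wolfe method with an arbitrary step-size sequence. For an $L$-smooth objective on a set of Euclidean diameter $D$, we subtract an explicit correction from their curvature terms. For a broad class of nonincreasing step-sizes this halves the guarantee, and we prove that the result is asymptotically exact. In particular, the worst-case error of the rule $2/(k+2)$ is $(1+o(1))LD^2/k$, and no nonincreasing step-size sequence has a smaller leading constant. The worst-case error of simple averaging is $(1+o(1))LD^2\ln(k)/(4k)$, so its logarithmic factor cannot be removed. In an arbitrary norm we show that the radius of the feasible region can replace its diameter, again with the exact leading constant. This gains a factor of four on centrally symmetric sets.
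\end{abstract}

\section{Introduction}

The Frank-Wolfe method \cite{fw} optimizes a smooth function over a compact convex set by solving one linear optimization problem per iteration. It is attractive when such problems are much cheaper than projections, and when sparse or low-rank iterates are wanted; see the survey \cite{survey}. It can also be run with step-sizes that are fixed in advance and use no problem parameters, as in Dunn and Harshbarger \cite{dh}. This paper determines how large the error of such a run can be.\medskip

Let $L$ be the smoothness constant of the objective and $D$ the diameter of the feasible region. The classical guarantee for the step-sizes $2/(k+2)$ has leading term $2LD^2/k$, and Clarkson \cite{clarkson} and Jaggi \cite{jaggi} express it through an affine-invariant curvature constant $C\le LD^2$. Freund and Grigas \cite{fg} extended it to every step-size sequence. Their theorem gives $2C/(k+4)$ for the rule above, and about $C\ln(k)/(2k)$ for simple averaging and for a tuned constant step-size. The standard lower bound, obtained on a simplex, is about $LD^2/(4k)$; see \cite{clarkson,jaggi} and Lan \cite{lan}.\medskip

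Two questions are left by these results. The first is the leading constant. Taylor, Hendrickx and Glineur \cite{thg} computed the Euclidean worst case numerically for up to one hundred iterations and found it two to three times smaller than the classical bound. The work closest to ours is that of He, Mo and Wang \cite{hmw}. They read those computations as evidence for a rate $cLD^2/k$ with $c\in[2/3,1]$, and they report that no method was known to improve provably on the constant $2$. They then design new block methods, with constant $(n+1)/n$ for blocks of length $n$ in the Euclidean setting, and $1.91$ in general norms. The second question is the logarithm. Wirth, Kerdreux and Pokutta \cite{wkp} record $O(\ln(k)/k)$ as the best known rate for simple averaging, while Bach \cite{bach} shows that on a fixed polytope, under further assumptions, the logarithm is asymptotically absent.\medskip

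Our first group of results improves the two main theorems of \cite{fg} in the Euclidean setting. The usual analysis bounds the squared length of each search direction by $D^2$. In Section \ref{sec-main} we show that these lengths cannot all be so large, because each long direction adds to the variance of the subproblem solutions and that variance is at most $D^2/2$. This gives a smaller bound for every step-size sequence. For nonincreasing step-sizes we also construct projection problems that match it.\medskip

Our second group of results, in Section \ref{sec-steps}, treats specific step-size rules and answers both questions in the Euclidean setting. The rule $2/(k+2)$ has worst-case error $(1+o(1))LD^2/k$. Thus $c=1$, and the unmodified Frank-Wolfe method has a smaller leading constant than is guaranteed in \cite{hmw} for any block length. Simple averaging and the tuned constant step-size both have worst-case error $(1+o(1))LD^2\ln(k)/(4k)$. We also halve the leading constant for the short-step rule.\medskip

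Our third group of results identifies the geometric quantity behind these constants. In Section \ref{sec-norms} we show that in any norm the radius $R$ of the feasible region can take the place of $D$. For $2/(k+2)$ the leading term is $2LR^2/k$, which is $LD^2/(2k)$ on centrally symmetric sets. Section \ref{sec-exact} proves that the diameter and radius bounds are asymptotically exact for a broad class of step-sizes. It also proves that the theorem of \cite{fg} is asymptotically exact if only $C$ is known, so any improvement of its leading term must use more information than $C$.

\subsection{Notation}
Throughout, $E$ is a finite-dimensional real vector space and $Q\subset E$ is compact and convex. For a norm or seminorm $\|\cdot\|$ on $E$ we write
$$D:=\max_{\lambda,\lambda'\in Q}\|\lambda-\lambda'\|\ ,\qquad R:=\min_{z\in E}\max_{\lambda\in Q}\|\lambda-z\|\ .$$
Always $R\ge D/2$, with equality if $Q$ is centrally symmetric. We call $\|\cdot\|$ Euclidean if $\|\cdot\|^2$ is a positive semidefinite quadratic form. In that case $R^2\le D^2/2$ by Jung's theorem \cite{jung}. We put $[t]_+:=\max\{t,0\}$ and $H_k:=\sum_{i=1}^k1/i$. Empty sums are zero.

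\section{The Frank-Wolfe Method}\label{sec-main}

For ease of comparison we keep the setting and notation of \cite{fg}. The problem is
$$h^*:=\max_{\lambda\in Q}h(\lambda)\ ,$$
where $h$ is concave and differentiable on $Q$. The algorithm is Method \ref{method}. The number $G_i$ is the FW gap, and $B_i^w\ge h^*$ by concavity. The bound gap $B_k-h(\lambda_{k+1})$ is therefore a computable upper bound on the error $h^*-h(\lambda_{k+1})$.

\begin{algorithm}
\caption{Frank-Wolfe Method}\label{method}
\begin{algorithmic}
\STATE Given $\lambda_1\in Q$ and $B_0\in[h^*,+\infty]$, do for $i=1,2,\ldots$:
\STATE 1. Find $\tl_i\in\arg\max_{\lambda\in Q}\nabla h(\lambda_i)^T\lambda$ and set $d_i\gets\tl_i-\lambda_i$ .
\STATE 2. Set $G_i\gets\nabla h(\lambda_i)^Td_i$ and $B_i^w\gets h(\lambda_i)+G_i$ .
\STATE 3. Take any $B_i$ with $h^*\le B_i\le\min\{B_{i-1},B_i^w\}$ .
\STATE 4. Set $\lambda_{i+1}\gets\lambda_i+\ba_id_i$, where $\ba_i\in(0,1)$ .
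\end{algorithmic}
\end{algorithm}

Denote the linearization error by
$$\Delta(\lambda',\lambda):=h(\lambda)+\nabla h(\lambda)^T(\lambda'-\lambda)-h(\lambda')\ \ge 0\ .$$
The curvature constant $C_{h,Q}$ is the least $C$ such that $\Delta(\lambda+t(\lambda'-\lambda),\lambda)\le\frac12Ct^2$ for all $\lambda,\lambda'\in Q$ and $t\in[0,1]$. We say that the \emph{pre-start step} is used if $\lambda_1$ and $B_0$ come from one iteration with step-size $1$ at some $\lambda_0\in Q$. In that case, for all $k\ge0$,
\begin{equation}\label{pre}
B_k-h(\lambda_1)\le B_0^w-h(\lambda_1)=\Delta(\lambda_1,\lambda_0)\le\tfrac12C_{h,Q}\ .
\end{equation}

The dual averages sequences of \cite{fg} are
$$\beta_1:=1\ ,\qquad\beta_{i+1}:=\frac{\beta_i}{1-\ba_i}\ ,\qquad\alpha_i:=\beta_{i+1}-\beta_i=\ba_i\beta_{i+1}\qquad(i\ge1)\ .$$
With $\alpha_0:=1$ and $\tl_0:=\lambda_1$, they express each iterate as a weighted mean:
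\begin{equation}\label{mean}
\beta_i=\sum_{j=0}^{i-1}\alpha_j\ ,\qquad\lambda_i=\sum_{j=0}^{i-1}\frac{\alpha_j}{\beta_i}\tl_j\ .
\end{equation}
If the step-sizes are nonincreasing, then so is $\alpha_i/\beta_i=\ba_i/(1-\ba_i)$, and hence
\begin{equation}\label{growth}
\alpha_{i+1}\le\frac{\alpha_i}{1-\ba_i}=\alpha_i+\frac{\alpha_i^2}{\beta_i}\qquad(i\ge1)\ .
\end{equation}
The main theorem of Freund and Grigas \cite[Theorem 2.1]{fg} states that
\begin{equation}\label{FG}
B_k-h(\lambda_{k+1})\le\frac{B_k-h(\lambda_1)+\frac12C_{h,Q}S_k}{\beta_{k+1}}\ ,\qquad\text{where}\quad S_k:=\sum_{i=1}^k\frac{\alpha_i^2}{\beta_{i+1}}\ .
\end{equation}

In this section and the next, our upper bounds assume that
\begin{equation}\label{smooth}
\|\cdot\|\text{ is Euclidean, and }\ \Delta(\lambda',\lambda)\le\tfrac L2\|\lambda'-\lambda\|^2\ \text{ for all }\lambda,\lambda'\in Q\ .
\end{equation}
This holds if $\nabla h$ is $L$-Lipschitz on $Q$ in a Euclidean norm, and it implies $C_{h,Q}\le LD^2$. The method does not use the seminorm, so the most favorable one may be chosen. If $h$ is quadratic, the seminorm defined by $-\nabla^2h$ gives $L=1$ and $LD^2=C_{h,Q}$ exactly. We need one more sequence, which measures how concentrated the weights in \eqref{mean} are:
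$$q_i:=\sum_{j=0}^{i-1}\frac{\alpha_j^2}{\beta_i^2}\ \in(0,1]\ .$$

Our main theorem is the following replacement for \eqref{FG}.

\begin{theorem}\label{thm-main}
Suppose that \eqref{smooth} holds. For every step-size sequence and every $k\ge1$, the iterates of Method \ref{method} satisfy
\begin{equation}\label{main}
B_k-h(\lambda_{k+1})\le\frac{B_k-h(\lambda_1)+\frac12LV_k}{\beta_{k+1}}\ ,
\end{equation}
where
\begin{equation}\label{V1}
V_k:=D^2\sum_{j=1}^k\left[\frac{\alpha_j^2}{\beta_{j+1}}-\alpha_j\beta_j\sum_{i=j+1}^k\frac{\alpha_i^2}{\beta_i^2\beta_{i+1}}\right]_+\ .
\end{equation}
If $\ba_1\ge\cdots\ge\ba_k$, then
\begin{equation}\label{V2}
V_k=D^2\sum_{i=1}^k\frac{1+q_i}{2}\cdot\frac{\alpha_i^2}{\beta_{i+1}}\ ,
\end{equation}
and \eqref{main} also holds with $V_k$ replaced by
\begin{equation}\label{V3}
R^2\left(\alpha_1+\sum_{i=1}^k\frac{\alpha_i^2}{\beta_i}\right)\ .
\end{equation}
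\end{theorem}

\noindent For $k\ge2$ and $D>0$ we have $V_k<D^2S_k$, whatever the step-sizes. Thus \eqref{main} is strictly stronger than \eqref{FG} with $LD^2$ in place of $C_{h,Q}$, and for quadratic objectives it is stronger than \eqref{FG} as stated. The same saving applies to the FW gaps. The next result reduces to \cite[Theorem 2.2]{fg} if each $C_i$ is replaced by $C_{h,Q}$.

\begin{theorem}\label{thm-gap}
Suppose that \eqref{smooth} holds and $\ba_1\ge\cdots\ge\ba_k$. Put $C_i:=\frac12(1+q_i)LD^2$. Then for $0\le\ell<k$,
$$\min_{\ell<i\le k}G_i\le\frac{1}{\sum_{i=\ell+1}^k\ba_i}\left[\frac{B_\ell-h(\lambda_1)+\frac12\sum_{i=1}^\ell C_i\alpha_i^2/\beta_{i+1}}{\beta_{\ell+1}}+\frac12\sum_{i=\ell+1}^kC_i\ba_i^2\right]\ .$$
\end{theorem}

The third theorem is a lower bound. It concerns the true error, and hence the bound gap as well.

\begin{theorem}\label{thm-lower}
Let $\ba_1\ge\cdots\ge\ba_k$ be given, let $M\ge2$ and $n\ge1$ be integers, and put
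\begin{equation}\label{T}
T_k(M,n):=\frac{1-1/M}{\beta_{k+1}}\sum_{j=n+M-1}^k(1-\ba_{j-M+1})^{2M}\frac{\alpha_j^2}{\beta_{j+1}}\ .
\end{equation}
For every $\xi>0$ there are a simplex $Q$ of dimension $k+1$ in a Euclidean space, a concave differentiable function $h$, and a point $\lambda_0\in Q$ such that Method \ref{method} with the pre-start step satisfies
$$h^*-h(\lambda_{k+1})\ge\tfrac12T_k(M,n)-\xi\ ,$$
and each of its $k+1$ linear subproblems has a unique solution. The instance can be chosen to have either one of the following properties:
\begin{itemize}
\item[(i)] $h(\lambda)=-\frac12\|\lambda-c\|^2$ for some point $c$, with $R\le1$ and $D\le\sqrt2$;
\item[(ii)] $C_{h,Q}\le(1+2\sqrt{\ba_n})^2$.
\end{itemize}
\end{theorem}

The two upper bounds rest on the next proposition, which controls the directions $d_i$ jointly. The identities in its proof are the classical formulas for updating a variance; compare Welford \cite{welford}. The variance of a representation of the optimal solution is used in greedy approximation by Barron \cite{barron}, and for a method that scans all vertices by Li, Condat and Richt\'arik \cite{lcr}. Here we use the variance of the points that the Frank-Wolfe method itself generates.

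\begin{proposition}\label{prop-var}
Let $\|\cdot\|$ be Euclidean, let $c_1,\ldots,c_k\ge0$, and put $\mu_j:=c_j-\alpha_j\beta_j\sum_{i=j+1}^kc_i/\beta_i^2$. Then
\begin{equation}\label{var1}
\sum_{i=1}^kc_i\|d_i\|^2\le D^2\sum_{j=1}^k[\mu_j]_+\ .
\end{equation}
If $t_i:=c_i/(\ba_i\beta_i)$ is nonincreasing in $i$, then moreover
\begin{equation}\label{var2}
\sum_{j=1}^k[\mu_j]_+=\sum_{i=1}^k\frac{1+q_i}{2}\,c_i\qquad\text{and}\qquad\sum_{i=1}^kc_i\|d_i\|^2\le R^2\Big(t_1+\sum_{i=1}^kt_i\alpha_i\Big)\ .
\end{equation}
\end{proposition}

\begin{proof}
If points $v_j$ with probability weights $\pi_j$ have mean $\bar v$, then every $v$ satisfies
$$\|v-\bar v\|^2=\sum_j\pi_j\|v-v_j\|^2-\sum_{j'<j}\pi_{j'}\pi_j\|v_j-v_{j'}\|^2\ .$$
Define $m_i:=\sum_{j=0}^{i-1}(\alpha_j/\beta_i)\|\tl_i-\tl_j\|^2$, which lies in $[0,D^2]$. Applying the identity to \eqref{mean} with $v=\tl_i$ gives
$$\|d_i\|^2=m_i-\frac1{\beta_i^2}\sum_{j=1}^{i-1}\alpha_j\beta_jm_j\ .$$
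Hence $\sum_ic_i\|d_i\|^2=\sum_j\mu_jm_j$, which proves \eqref{var1}.

Now let $t_i$ be nonincreasing. Since $c_i/\beta_i^2=t_i(1/\beta_i-1/\beta_{i+1})$, we have
$$\alpha_j\beta_j\sum_{i=j+1}^k\frac{c_i}{\beta_i^2}\le\frac{\alpha_j\beta_jt_j}{\beta_{j+1}}=c_j\ ,$$
so every $\mu_j$ is nonnegative. Squaring the first equation in \eqref{mean} gives $\beta_i^2=q_i\beta_i^2+2\sum_{j=1}^{i-1}\alpha_j\beta_j$. The coefficient of $c_i$ in $\sum_j\mu_j$ is therefore $1-\frac12(1-q_i)$, which proves the equality in \eqref{var2}.

Finally, let $z$ attain the minimum that defines $R$, and put $\omega_i:=R^2-\|\lambda_i-z\|^2\in[0,R^2]$. Expanding $\|\lambda_{i+1}-z\|^2$ and using $\|\tl_i-z\|\le R$ yields
\begin{equation}\label{omega}
\omega_{i+1}\ge(1-\ba_i)\omega_i+\ba_i(1-\ba_i)\|d_i\|^2\ .
\end{equation}
After multiplication by $t_i\beta_{i+1}$ this reads $c_i\|d_i\|^2\le t_i(\beta_{i+1}\omega_{i+1}-\beta_i\omega_i)$. Summing by parts with $t_{k+1}:=0$, we obtain
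$$\sum_{i=1}^kc_i\|d_i\|^2\le\sum_{i=1}^k(t_i-t_{i+1})\beta_{i+1}\omega_{i+1}\le R^2\sum_{i=1}^k(t_i-t_{i+1})\beta_{i+1}=R^2\Big(t_1+\sum_{i=1}^kt_i\alpha_i\Big)\ .$$
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-main}:} We begin with the telescoping argument of \cite{fg}, keeping the linearization errors exact. By definition,
\begin{equation}\label{onestep}
h(\lambda_{i+1})=h(\lambda_i)+\ba_iG_i-\Delta(\lambda_{i+1},\lambda_i)\ .
\end{equation}
Equivalently, $\beta_{i+1}h(\lambda_{i+1})=\beta_ih(\lambda_i)+\alpha_iB_i^w-\beta_{i+1}\Delta(\lambda_{i+1},\lambda_i)$. We sum over $i\le k$ and use $B_i^w\ge B_k$ and $\sum_{i=1}^k\alpha_i=\beta_{k+1}-1$ to get
\begin{equation}\label{basic}
\beta_{k+1}\big(B_k-h(\lambda_{k+1})\big)\le B_k-h(\lambda_1)+\sum_{i=1}^k\beta_{i+1}\Delta(\lambda_{i+1},\lambda_i)\ .
\end{equation}
By \eqref{smooth}, the last sum is at most $\frac L2\sum_ic_i\|d_i\|^2$ with $c_i=\beta_{i+1}\ba_i^2=\alpha_i^2/\beta_{i+1}$. Thus \eqref{var1} gives \eqref{main}. For these $c_i$ we have $t_i=\alpha_i/\beta_i$, which is nonincreasing when the step-sizes are. Then \eqref{var2} gives \eqref{V2} and \eqref{V3}. \qed\medskip

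\noindent{\bf Proof of Theorem \ref{thm-gap}:} Sum \eqref{onestep} over $\ell<i\le k$, use $h(\lambda_{k+1})\le B_\ell$, and bound $B_\ell-h(\lambda_{\ell+1})$ by \eqref{basic}. With \eqref{smooth} this gives
$$\sum_{i=\ell+1}^k\ba_iG_i\le\frac{B_\ell-h(\lambda_1)}{\beta_{\ell+1}}+\frac L2\sum_{i=1}^kc_i\|d_i\|^2\ ,\qquad c_i:=\ba_i^2\min\Big\{1,\frac{\beta_{i+1}}{\beta_{\ell+1}}\Big\}\ .$$
Here $t_i=(\alpha_i/\beta_i)/\max\{\beta_{i+1},\beta_{\ell+1}\}$ is nonincreasing. Proposition \ref{prop-var} bounds the last term by $\frac12\sum_iC_ic_i$, and the result follows on dividing by $\sum_{i=\ell+1}^k\ba_i$. \qed\medskip

The lower bounds in \cite{clarkson,jaggi,lan} use a single regular simplex. We use many mutually orthogonal regular simplices, each nearly centered at the origin, and attach a cost to every vertex. Visiting some vertices of one simplex makes its remaining vertices more attractive. The costs are chosen so that this attraction is just enough to make the method accept them.\medskip

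\noindent{\bf Proof of Theorem \ref{thm-lower}:} \emph{Step 1: vectors and costs.} Fix $r\in\{0,\ldots,M-1\}$. Cut $\{n,\ldots,k\}$ into consecutive blocks, starting a block at $n$ and at each index congruent to $r$ modulo $M$. Each block has at most $M$ elements. For a block $I=\{p,\ldots,p'\}$ put $\varepsilon:=(1-\ba_p)^{M-1}/M$, and choose vectors $u_j\in\mathbb R^k$ and costs $s_j\ge0$, for $j\in I$, with
$$\|u_j\|^2=1-\varepsilon\ ,\qquad u_j^Tu_{j'}=-\varepsilon\quad(j\ne j')\ ,\qquad s_j:=\varepsilon\Big(1-\frac{\beta_p}{\beta_j}\Big)\ .$$
Such vectors exist because $|I|\varepsilon\le1$ makes their Gram matrix positive semidefinite. We place different blocks in orthogonal subspaces. For $j\in\{0,\ldots,k+1\}$ outside all blocks we set $u_j:=0$ and $s_j:=0$. All the $u_j$ have norm at most $1$, and their mutual distances are at most $\sqrt2$.

Put $y_i:=\sum_{j=0}^{i-1}(\alpha_j/\beta_i)u_j$ and $\varphi_i(j):=s_j+y_i^Tu_j$. We claim that
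\begin{equation}\label{claim}
\varphi_i(j)\ge0=\varphi_i(i)\qquad\text{for }1\le i\le k\text{ and }0\le j\le k+1\ .
\end{equation}
If $j$ is outside all blocks, then $\varphi_i(j)=0$. So let $j\in I=\{p,\ldots,p'\}$. If $i<p$, then $\varphi_i(j)=s_j\ge0$. If $p\le i\le j$, then $y_i^Tu_j=-\varepsilon(\beta_i-\beta_p)/\beta_i=-s_i$. Thus $\varphi_i(j)=s_j-s_i\ge0$, with equality for $i=j$. If $i>j$, put $i':=\min\{i,p'+1\}$. Then
$$\beta_i\varphi_i(j)\ge\beta_{i'}s_j+\alpha_j-\varepsilon(\beta_{i'}-\beta_p)=\alpha_j-\varepsilon\frac{\beta_p}{\beta_j}(\beta_{i'}-\beta_j)\ge\alpha_j-\varepsilon\sum_{m=j}^{i'-1}\alpha_m\ .$$
The last sum has at most $M$ terms, each at most $\alpha_j(1-\ba_p)^{-(M-1)}$ by \eqref{growth}. The right side is therefore nonnegative, and \eqref{claim} is proved.\smallskip

\emph{Step 2: the average cost.} Let $n+M-1\le j\le k$, and let $p$ be the first index of the block of $j$. For $p\le m<j$ we have $\alpha_m/\beta_j=\ba_m\prod_{t=m+1}^{j-1}(1-\ba_t)\ge\ba_j(1-\ba_p)^{M-1}$. Since $p\ge j-M+1$, it follows that
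$$s_j=\varepsilon\sum_{m=p}^{j-1}\frac{\alpha_m}{\beta_j}\ge\frac{j-p}{M}\,\ba_j(1-\ba_{j-M+1})^{2M}\ .$$
As $r$ runs through $0,\ldots,M-1$, the difference $j-p$ takes each of these values once. The mean of $(j-p)/M$ over $r$ is thus $\frac12(1-1/M)$. Because $\alpha_j\ba_j=\alpha_j^2/\beta_{j+1}$, we can fix $r$ so that
\begin{equation}\label{cost}
\sum_{j=0}^k\frac{\alpha_j}{\beta_{k+1}}s_j\ge\tfrac12T_k(M,n)\ .
\end{equation}

\emph{Step 3: the instance for (i).} Take $\delta>0$ and $0<\eta<\min_{0\le j\le k}\alpha_j/(k\beta_{k+1})$. Let $e_0,\ldots,e_{k+1}$ be the unit vectors of $\mathbb R^{k+2}$, and let $Q$ be the simplex with vertices $v_j:=(u_j,\delta e_j)$. Define
$$h(y,w):=-\tfrac12\|y\|^2-\tfrac12\|w\|^2-\sum_{j=0}^{k+1}\Big(\frac{s_j}{\delta}+\delta\eta j\Big)w_j\ .$$
At a point $\lambda=\sum_j\pi_jv_j=(y,\delta\pi)$ of $Q$, the linear subproblem amounts to minimizing
\begin{equation}\label{score}
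-\nabla h(\lambda)^Tv_j=(s_j+y^Tu_j)+\delta^2(\pi_j+\eta j)
\end{equation}
over $j$. Start at $\lambda_0:=v_{k+1}$, where $y=0$. The unique minimizer is $j=0$, so $\lambda_1=v_0$.

Suppose that $1\le i\le k$ and $\tl_j=v_j$ for all $j<i$. At $\lambda_i$ we have $y=y_i$, and by \eqref{claim} the first term of \eqref{score} is minimized at $j=i$. The second term is minimized only at $j=i$, because $\pi_j=\alpha_j/\beta_i>\eta k$ for $j<i$, while $\pi_j=0$ for $j\ge i$. So $\tl_i=v_i$ is the unique solution, and by induction this holds for all $i\le k$.

Now $h^*\ge h(v_0)=-\delta^2/2$, and $-h(\lambda_{k+1})$ is at least the left side of \eqref{cost}. Hence
\begin{equation}\label{lowerdelta}
h^*-h(\lambda_{k+1})\ge\tfrac12T_k(M,n)-\tfrac12\delta^2\ .
\end{equation}
Up to an additive constant, $h$ has the form $-\frac12\|\lambda-c\|^2$. Also $R^2\le1+\delta^2$ and $D^2\le2(1+\delta^2)$. Scaling $Q$ and $c$ by $(1+\delta^2)^{-1/2}$ divides the error by $1+\delta^2$. Taking $\delta$ small proves (i).\smallskip

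\emph{Step 4: the instance for (ii).} Return to the unscaled instance and put $\rho:=\sqrt{\ba_n}$. In the definition of $h$, replace $\frac12\|y\|^2$ by the Huber function $\psi_\rho(y)$ of Proposition \ref{prop-huber}. The two functions have the same values and gradients for $\|y\|\le\rho$. The Gram matrix of the $u_j$ is dominated by the identity, and $\alpha_j/\beta_i\le\ba_j\le\ba_n$ for $n\le j<i$. Therefore
$$\|y_i\|^2\le\sum_{j=n}^{i-1}(\alpha_j/\beta_i)^2\le\rho^2\qquad(1\le i\le k+1)\ .$$
So the iterates and \eqref{lowerdelta} are unchanged. Proposition \ref{prop-huber} gives $C_{h,Q}\le(1+2\rho)^2+2\delta^2$. Multiplying $h$ by $(1+2\rho)^2/((1+2\rho)^2+2\delta^2)$ and taking $\delta$ small proves (ii). \qed

\section{Guarantees for Specific Step-size Sequences}\label{sec-steps}

Throughout this section we assume \eqref{smooth} and use the pre-start step, so that $B_k-h(\lambda_1)\le\frac12LD^2\le2LR^2$. For a predetermined step-size sequence, let $\W_k$ be the supremum of $h^*-h(\lambda_{k+1})$ over all runs on all instances, in any dimension, that satisfy \eqref{smooth} and have diameter at most $D$. For nonincreasing step-sizes, rescaling Theorem \ref{thm-lower}(i) gives
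\begin{equation}\label{W}
\W_k\ge\tfrac14LD^2\,T_k(M,1)\qquad\text{for every }M\ge2\ .
\end{equation}
The instances behind \eqref{W} are projection problems. The lower bounds below therefore remain valid if $h$ is required to be strongly concave and smooth on all of $E$.

\subsection{The Standard Step-size Sequence}

\begin{bound}\label{b-std}
Let $\ba_i=2/(i+2)$. For all $k\ge1$,
\begin{equation}\label{std}
B_k-h(\lambda_{k+1})\le\frac{\min\big\{LD^2(k+1+\frac13H_k),\ 2LR^2(k+3+H_k)\big\}}{(k+1)(k+2)}\ .
\end{equation}
As $k\to\infty$,
$$\W_k=\Big(1+O\big(\sqrt{\ln(k)/k}\,\big)\Big)\frac{LD^2}{k}\qquad\text{and}\qquad\min_{1\le i\le k}G_i\le\Big(\frac{3}{2\ln2}+o(1)\Big)\frac{LD^2}{k}\ .$$
\end{bound}

\noindent The corresponding guarantees in \cite[Bound 3.1]{fg} are $2C_{h,Q}/(k+4)$ for the bound gap and $4.5C_{h,Q}/k$ for the FW gap; note that $3/(2\ln2)<2.17$. For least squares over an $\ell_1$ ball or a nuclear norm ball, the Hessian seminorm gives $LR^2=C_{h,Q}/4$. The leading term of \eqref{std} is then $C_{h,Q}/(2k)$, a quarter of the classical one.\medskip

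\noindent{\bf Proof of Bound \ref{b-std}:} Here $\beta_i=i(i+1)/2$ and $\alpha_i=i+1$, so $q_i=\frac{2(2i+1)}{3i(i+1)}$. It follows that
$$\frac{1+q_i}{2}\cdot\frac{\alpha_i^2}{\beta_{i+1}}=1+\frac1{3i}\qquad\text{and}\qquad\frac{\alpha_i^2}{\beta_i}=2+\frac2i\ .$$
Substitution in \eqref{V2} and \eqref{V3} proves \eqref{std}, and with it the upper estimate of $\W_k$.

For the lower estimate put $t=j-M+1$ in \eqref{T}. By Bernoulli's inequality the $j$th summand is
$$2\Big(1-\frac2{t+2}\Big)^{2M}\Big(1-\frac1{j+2}\Big)\ge2\Big(1-\frac{4M+1}{t+2}\Big)\ .$$
Thus \eqref{W} gives
$$\W_k\ge LD^2\Big(1-\frac1M\Big)\frac{k-O(M\ln k)}{(k+1)(k+2)}\ ,$$
and we take $M=\lceil\sqrt{k/\ln k}\,\rceil$.

Lastly, apply Theorem \ref{thm-gap} with $\ell=\lfloor k/2\rfloor$. The sum of the step-sizes tends to $2\ln2$, and the bracket is at most
$$LD^2\left[\frac{\ell+1+\frac13H_\ell}{(\ell+1)(\ell+2)}+\sum_{i=\ell+1}^k\frac{1+\frac1{3i}}{(i+1)(i+2)}\right]=(3+o(1))\frac{LD^2}{k}\ .$$
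This proves the bound on the FW gap. \qed

\subsection{Simple Averaging}

\begin{bound}\label{b-avg}
Let $\ba_i=1/(i+1)$. For all $k\ge1$,
$$B_k-h(\lambda_{k+1})\le\frac{LD^2(2+H_k)}{4(k+1)}\ .$$
As $k\to\infty$,
$$\W_k=\frac{LD^2\big(\ln k+O(\ln\ln k)\big)}{4k}\ .$$
\end{bound}

\noindent In particular, simple averaging has no dimension-free $O(1/k)$ guarantee, even for Euclidean projection onto a simplex.\medskip

\noindent{\bf Proof of Bound \ref{b-avg}:} Here $\alpha_i=1$, $\beta_i=i$ and $q_i=1/i$. Then \eqref{V2} gives $V_k=\frac12D^2H_k$, which proves the upper bound. For $2\le M\le k$, the sum in \eqref{T} with $n=1$ is at least
$$\sum_{t=1}^{k-M+1}\frac1{t+M}\Big(1-\frac{2M}{t+1}\Big)\ge H_{k+1}-H_M-\frac{2M}{M-1}(H_M-1)\ge H_{k+1}-5H_M\ .$$
Now use \eqref{W} with $M=\lceil\ln k\rceil$. \qed

\subsection{Constant Step-size}

\begin{bound}\label{b-const}
Let $\ba_i=\ba\in(0,1)$ for $i\ge1$. For all $k\ge1$,
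$$B_k-h(\lambda_{k+1})\le\frac{LD^2}{2}\left[(1-\ba)^k+\frac{\ba}{2-\ba}\right]\ .$$
For the value $\ba=1-(k+1)^{-1/k}$ proposed in \cite{fg}, we have $\W_k=(1+o(1))LD^2\ln(k)/(4k)$.
\end{bound}

\noindent{\bf Proof of Bound \ref{b-const}:} We have $q_1=1$ and $q_{i+1}=(1-\ba)^2q_i+\ba^2$. This recursion implies that $q_i\ge\ba/(2-\ba)$ and that $\beta_{i+1}(1-q_{i+1})-\beta_i(1-q_i)=\ba\beta_i(1+q_i)$. Since $\alpha_i^2/\beta_{i+1}=\ba^2\beta_i/(1-\ba)$, the sum \eqref{V2} telescopes:
$$V_k=\frac{D^2\ba}{2(1-\ba)}\,\beta_{k+1}(1-q_{k+1})\le D^2\beta_{k+1}\frac{\ba}{2-\ba}\ .$$
This proves the upper bound. For $2\le M\le k$, inequality \eqref{W} reads
$$\W_k\ge\tfrac14LD^2\ba\,(1-1/M)(1-\ba)^{2M}\big(1-(1-\ba)^{k+1-M}\big)\ .$$
The proposed value satisfies $\ba\sim\ln(k)/k$ and $(1-\ba)^k=1/(k+1)$. With $M=\lceil\sqrt k\,\rceil$, both bounds are asymptotic to $LD^2\ln(k)/(4k)$. \qed

\subsection{Short Steps and Line-Searches}

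The short-step rule is
\begin{equation}\label{short}
\ba_i:=\min\Big\{1,\frac{G_i}{L\|d_i\|^2}\Big\}\ ,
\end{equation}
with $\ba_i:=1$ if $L\|d_i\|^2=0$. In this subsection we allow any step-size in $[0,1]$. These step-sizes need not be monotone, but inequality \eqref{omega} still applies.

\begin{bound}\label{b-short}
Under the rule \eqref{short}, for all $k\ge1$,
$$B_k-h(\lambda_{k+1})\le\frac{2LR^2}{k-2\ln k}\le\frac{LD^2}{k-2\ln k}\ .$$
\end{bound}

\noindent For a quadratic objective with its Hessian seminorm, \eqref{short} is the exact line-search. The guarantee $2C_{h,Q}/(k+4)$ can then be replaced by $C_{h,Q}/(k-2\ln k)$.\medskip

\noindent{\bf Proof of Bound \ref{b-short}:} Put $g_i:=B_k-h(\lambda_i)$ for $i\le k+1$. We may assume that $g_{k+1}>2LR^2/k$, since otherwise there is nothing to prove. For $i\le k$ we have $G_i\ge g_i$, and \eqref{onestep} and \eqref{short} give $h(\lambda_{i+1})\ge h(\lambda_i)+\frac12\ba_iG_i$. Hence
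\begin{equation}\label{contract}
g_{i+1}\le(1-\ba_i/2)g_i\ .
\end{equation}
Either $\ba_i=1$ or $L\ba_i\|d_i\|^2=G_i$, so \eqref{omega} gives $L\omega_{i+1}\ge(1-\ba_i)(L\omega_i+g_i)$. Since $\omega_i\le R^2$, it follows that
$$L(R^2+\omega_{i+1})\ge(1-\ba_i/2)L(R^2+\omega_i)+(1-\ba_i)g_i\ .$$
Together with \eqref{contract}, this shows that $\Phi_i:=L(R^2+\omega_i)/g_i$ satisfies $\Phi_{i+1}\ge\Phi_i+1-\ba_i$. Moreover $g_1\le2LR^2$, so \eqref{contract} yields $\sum_{i=1}^k\ba_i\le2\ln(g_1/g_{k+1})\le2\ln k$. Therefore $2LR^2/g_{k+1}\ge\Phi_{k+1}\ge k-2\ln k$. \qed

\section{Guarantees in an Arbitrary Norm}\label{sec-norms}

Proposition \ref{prop-var} is a Euclidean fact. On the unit simplex with the $\ell_1$ norm, for instance, every $d_i$ can have length $D$. We now show that the radius nevertheless governs the leading term. In place of \eqref{smooth}, assume that there are $z\in E$ and $K\ge0$ with
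\begin{equation}\label{K}
\big|(\nabla h(\lambda)-\nabla h(\lambda'))^T(v-z)\big|\le\sqrt{2K\Delta(\lambda,\lambda')}\qquad\text{for all }\lambda,\lambda',v\in Q\ .
\end{equation}
This affine-invariant condition is a centered version of the intrinsic curvature of \cite{hmw}, where $z$ also ranges over $Q$. It implies $C_{h,Q}\le4K$; see Proposition \ref{prop-CK}.

Suppose that $h$ is concave on $E$ and that $\nabla h$ is $L$-Lipschitz on $E$ with respect to any norm and its dual $\|\cdot\|_*$. Then $\|\nabla h(\lambda)-\nabla h(\lambda')\|_*^2\le2L\Delta(\lambda,\lambda')$ by \cite[Theorem 2.1.5]{nesterov}, so \eqref{K} holds with $K=LR^2$.

\begin{theorem}\label{thm-norm}
Suppose that \eqref{K} holds. Fix $k\ge1$, and put $a_i:=\alpha_i$ for $1\le i\le k$ and $a_0:=a_{k+1}:=0$. For every step-size sequence,
$$B_k-h(\lambda_{k+1})\le\frac1{\beta_{k+1}}\left[B_k-h(\lambda_1)+\frac K2\sum_{i=1}^k\frac{\alpha_i^2}{\beta_i}+\sum_{i=1}^{k+1}|a_i-a_{i-1}|\sqrt{2K\big(h^*-h(\lambda_i)\big)}\right]\ .$$
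\end{theorem}

\noindent The errors $h^*-h(\lambda_i)$ in the last sum can be estimated by \eqref{FG}. For the standard rule this gives the following.

\begin{bound}\label{b-norm}
Suppose that \eqref{K} holds. With the pre-start step and $\ba_i=2/(i+2)$, for all $k\ge1$,
$$B_k-h(\lambda_{k+1})\le\frac{2K\big(k+13\sqrt{k+3}\big)}{(k+1)(k+2)}\ .$$
\end{bound}

\noindent With $K=LR^2$, the leading term is $LD^2/(2k)$ whenever $R=D/2$. This covers centrally symmetric sets in every norm, the unit simplex in the $\ell_1$ norm, and the spectrahedron in the nuclear norm. The leading term is smaller than the $1.91LD^2/k$ of \cite{hmw} whenever $R\le0.97D$, although not for every set.\medskip

\noindent{\bf Proof of Theorem \ref{thm-norm}:} Let $\lambda^*$ be optimal, and let $A_i$ and $A_*$ be the linearizations of $h$ at $\lambda_i$ and $\lambda^*$. Put $b_i:=A_i(z)-A_*(z)$.

The affine function $A_i-A_{i+1}$ equals $\Delta(\lambda_{i+1},\lambda_i)$ at $\lambda_{i+1}$ and $-\Delta(\lambda_i,\lambda_{i+1})$ at $\lambda_i$. Since $\beta_{i+1}\lambda_{i+1}=\beta_i\lambda_i+\alpha_i\tl_i$, we obtain
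\begin{align*}
\beta_{i+1}\Delta(\lambda_{i+1},\lambda_i)&=\alpha_i(A_i-A_{i+1})(\tl_i)-\beta_i\Delta(\lambda_i,\lambda_{i+1})\\
&\le\alpha_i(b_i-b_{i+1})+\alpha_i\sqrt{2K\Delta(\lambda_i,\lambda_{i+1})}-\beta_i\Delta(\lambda_i,\lambda_{i+1})\\
&\le\alpha_i(b_i-b_{i+1})+\frac{K\alpha_i^2}{2\beta_i}\ .
\end{align*}
The first inequality uses \eqref{K} to pass from $\tl_i$ to $z$, and the second maximizes over the value of $\Delta(\lambda_i,\lambda_{i+1})$. Insert this in \eqref{basic}, whose proof did not use \eqref{smooth}, and note that
$$\sum_{i=1}^k\alpha_i(b_i-b_{i+1})=\sum_{i=1}^{k+1}(a_i-a_{i-1})b_i\ .$$
It remains to bound $b_i$. The affine function $A_i-A_*$ is nonnegative at $\lambda^*$ and nonpositive at $\lambda_i$, so it vanishes at some $v\in Q$. By \eqref{K},
$$|b_i|=\big|(\nabla h(\lambda_i)-\nabla h(\lambda^*))^T(z-v)\big|\le\sqrt{2K\Delta(\lambda_i,\lambda^*)}\le\sqrt{2K(h^*-h(\lambda_i))}\ ,$$
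where the last step uses the optimality condition $\nabla h(\lambda^*)^T(\lambda_i-\lambda^*)\le0$. \qed\medskip

\noindent{\bf Proof of Bound \ref{b-norm}:} By \eqref{pre} and \cite[Bound 3.1]{fg}, we have $h^*-h(\lambda_i)\le2C_{h,Q}/(i+3)\le8K/(i+3)$ for $i\ge1$. The last sum in Theorem \ref{thm-norm} is therefore at most
$$4K\left[1+\sum_{i=2}^k\frac1{\sqrt{i+3}}+\frac{k+1}{\sqrt{k+4}}\right]\le12K\big(\sqrt{k+3}-1\big)\ .$$
The other terms in the bracket total at most $2K+K(k+H_k)$. The result follows from $H_k\le1+\sqrt k$ and $\beta_{k+1}=(k+1)(k+2)/2$. \qed

\section{Exactness of the Guarantees}\label{sec-exact}

We now combine the upper and lower bounds for a general predetermined step-size sequence. The pre-start step is used throughout.

\begin{theorem}\label{thm-exact}
Let $\{\ba_i\}$ be nonincreasing, with $\ba_i\to0$ and $S_k\to\infty$. Over each of the following classes of instances, in unrestricted dimension, the supremum of $h^*-h(\lambda_{k+1})$ and the supremum of $B_k-h(\lambda_{k+1})$ are both
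$$(1+o(1))\,\Gamma\,\frac{S_k}{2\beta_{k+1}}\ ,$$
where:
\begin{itemize}
\item[(a)] $\Gamma=LD^2/2$ for the instances that satisfy \eqref{smooth} and have diameter at most $D$;
\item[(b)] $\Gamma=LR^2$ for the instances in which $h$ is concave on $E$ and, in some norm, $\nabla h$ is $L$-Lipschitz on $E$ and the radius is at most $R$;
\item[(c)] $\Gamma=C$ for the instances with $C_{h,Q}\le C$.
\end{itemize}
\end{theorem}

\noindent The hypotheses hold for $\ba_i=a/(i+a)$ with any $a\ge1$. For $a>1$, the sequence $\beta_i$ is asymptotic to a multiple of $i^a$, and part (a) gives $\W_k\sim\frac{a^2}{4(a-1)}LD^2/k$. The choice $a=2$ is best in this family. In fact it is best among all nonincreasing sequences.

\begin{theorem}\label{thm-opt}
Every nonincreasing step-size sequence satisfies $\liminf_{k\to\infty}k\W_k\ge LD^2$.
\end{theorem}

\noindent{\bf Proof of Theorem \ref{thm-exact}:} For fixed $M$ and $n$, the hypotheses give $T_k(M,n)\sim(1-1/M)S_k/\beta_{k+1}$. Rescale the instances of Theorem \ref{thm-lower}, let $k\to\infty$, and then let $M,n\to\infty$. Part (i) of that theorem yields the lower bounds in (a) and (b), and part (ii) yields the lower bound in (c).

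The upper bound in (c) is \eqref{FG} together with \eqref{pre}. The hypotheses also give
\begin{equation}\label{equiv}
\sum_{i=1}^k\frac{\alpha_i^2}{\beta_i}=\sum_{i=1}^k\frac1{1-\ba_i}\cdot\frac{\alpha_i^2}{\beta_{i+1}}\sim S_k\ ,
\end{equation}
so the upper bound in (a) follows from \eqref{V3}, \eqref{pre} and $R^2\le D^2/2$.

For (b), apply Theorem \ref{thm-norm} with $K=LR^2$. By \eqref{pre} and \eqref{equiv}, it suffices to show that its last sum is $o(S_k)$ uniformly over the class. Since $S_k=\sum_{i=1}^k\ba_i\alpha_i\le\beta_{k+1}$, we have $\beta_k\to\infty$, and then $S_k=o(\beta_{k+1})$ because $\ba_i\to0$. Hence \eqref{FG} gives
$$h^*-h(\lambda_i)\le\epsilon_i:=\frac{2K(1+S_{i-1})}{\beta_i}\to0\ .$$
The sequence $a_0,\ldots,a_{k+1}$ begins and ends at zero, so its total variation is twice the sum of its increases. By \eqref{growth} and \eqref{equiv}, this is at most $2(\alpha_1+\sum_{i=1}^k\alpha_i^2/\beta_i)=(2+o(1))S_k$. For fixed $m$, the terms with $i\le m$ contribute $O(1)$ to the sum. The others contribute at most $(2+o(1))S_k\sup_{i>m}\sqrt{2K\epsilon_i}$. Since $m$ is arbitrary, the sum is $o(S_k)$. \qed\medskip

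\noindent{\bf Proof of Theorem \ref{thm-opt}:} Taking $M=2$ in \eqref{W} gives, for $k\ge2$,
\begin{equation}\label{crude}
\W_k\ge\tfrac18LD^2(1-\ba_1)^4\,\frac{S_k-S_1}{\beta_{k+1}}\ .
\end{equation}
If the step-sizes have a positive limit $\ba$, then $S_k-S_1\ge\ba(\beta_{k+1}-\beta_2)$, so $\W_k$ stays bounded away from zero. Assume therefore that $\ba_i\to0$. We have $\alpha_i^2/\beta_i\ge4(\sqrt{\beta_{i+1}}-\sqrt{\beta_i})^2$, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{CS}
\sum_{i=m}^k\frac{\alpha_i^2}{\beta_i}\ge\frac4k\big(\sqrt{\beta_{k+1}}-\sqrt{\beta_m}\big)^2\qquad(1\le m\le k)\ .
\end{equation}
If $S_k\to\infty$, then \eqref{equiv} and \eqref{CS} yield $S_k/\beta_{k+1}\ge(4-o(1))/k$, and Theorem \ref{thm-exact}(a) completes the proof. If $S_k$ is bounded, the left side of \eqref{CS} is small for large $m$, uniformly in $k$. Thus $\beta_{k+1}=o(k)$, and \eqref{crude} shows that $k\W_k\to\infty$. \qed

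\section{Summary/Conclusions}

Bounding the linearization errors of the Frank-Wolfe method jointly improves the Freund--Grigas guarantee, in its Euclidean form, for every step-size sequence (Theorem \ref{thm-main}). For the nonincreasing sequences of Theorem \ref{thm-exact}, the factor $LD^2$ becomes $LD^2/2$ in a Euclidean norm and $LR^2$ in any norm, and both values are exact. As consequences, the Euclidean leading constant of the rule $2/(k+2)$ is $1$, and the logarithms in the guarantees for simple averaging and for the tuned constant step-size are necessary.\medskip

Our hard instances depend on $k$ and have dimension $k+1$, so they do not describe the behavior of the method on a fixed problem. We have not shown that the constants for the FW gap or for the short-step rule are sharp. We also leave open the exact constant of the rule $2/(k+2)$ when the norm is arbitrary and only the diameter is bounded; it lies between $1$ and $2$.

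\appendix
\section{Appendix}

\begin{proposition}\label{prop-huber}
For $\rho>0$ and $y$ in a Euclidean space, let $\psi_\rho(y):=\frac12\|y\|^2$ if $\|y\|\le\rho$, and $\psi_\rho(y):=\rho\|y\|-\frac12\rho^2$ otherwise. Then the curvature constant of the concave function $-\psi_\rho$ on the unit ball is at most $(1+2\rho)^2$.
\end{proposition}

\begin{proof}
The gradient of $\psi_\rho$ is $P(y)=\rho y/m(y)$, where $m(y):=\max\{\rho,\|y\|\}$. This is the projection onto the ball of radius $\rho$, so it is nonexpansive. In addition,
$$P(y)-P(y')=\frac{\rho}{m(y)}\left[y-y'+\frac{y'}{m(y')}\big(m(y')-m(y)\big)\right]\ ,$$
which gives $\|P(y)-P(y')\|\le2\rho\|y-y'\|/m(y)$. If $y$ and $y+d$ lie in the unit ball and $\sigma\in[0,1]$, it follows that
$$\big(P(y+\sigma d)-P(y)\big)^Td\le\sigma\min\Big\{1,\frac{2\rho}{m(y)}\Big\}(1+\|y\|)^2\le\sigma(1+2\rho)^2\ .$$
The last inequality is clear for $\|y\|\le2\rho$, and for $2\rho<\|y\|\le1$ it holds because $(1+x)^2/x$ decreases on $(0,1]$. Integrating over $\sigma\in[0,t]$ proves the claim.
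\end{proof}

\begin{proposition}\label{prop-CK}
Condition \eqref{K} implies $C_{h,Q}\le4K$.
\end{proposition}

\begin{proof}
Let $\lambda,v\in Q$, $t\in[0,1]$ and $\lambda'=\lambda+t(v-\lambda)$. Writing $v-\lambda=(v-z)-(\lambda-z)$ and applying \eqref{K} twice, we get
$$\Delta(\lambda',\lambda)+\Delta(\lambda,\lambda')=t\big(\nabla h(\lambda)-\nabla h(\lambda')\big)^T(v-\lambda)\le2t\sqrt{2K\Delta(\lambda,\lambda')}\le2Kt^2+\Delta(\lambda,\lambda')\ .$$
Hence $\Delta(\lambda',\lambda)\le2Kt^2$.
\end{proof}

\end{document}
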